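# Error Floors for Matrix Completion Under Monotonic Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In monotonic matrix completion, the unknown matrix is an entrywise monotone Lipschitz function of a matrix of rank $r$. Algorithms for this model maintain a fitted transfer function and a latent matrix of some working rank $k$. We determine the worst-case error that remains once data are plentiful. To reach a small fixed mean squared error $\epsilon$ when $r$ is large, the one-step estimator of Ganti, Balzano and Willett needs rank $r^{\Theta(1/\sqrt\epsilon)}$, and their iterative algorithm needs rank $\Theta(r/\epsilon^2)$. Replacing truncation by shrinkage lowers this to $O(r/\epsilon)$. Our main result shows that this last rate is a limit. Even given the whole noiseless matrix and the transfer function, every deterministic estimator whose latent output is bounded and continuous in the data has worst-case error $\Omega(r/k)$. So does every deterministic estimator that ignores the labels of the rows and columns. The proof for continuous estimators combines a Borsuk–Ulam theorem with invariant theory.

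## 1 Introduction

Matrix completion is the task of estimating a large matrix from a random subset of its entries. Its classical theory assumes low rank, a property that an entrywise nonlinearity easily destroys. Ganti, Balzano and Willett [1] therefore modeled an $n\times m$ target, $m\le n$, as $g^\star(Z^\star)$, where $Z^\star$ has rank $r$ and $g^\star$ is an unknown monotone function. Their algorithm MMC-c alternates a gradient step, a rank truncation and an isotonic fit. Its appeal is that it should only have to carry the rank of $Z^\star$.

The guarantee proved in [1] concerns the first iterate, called MMC-1, and has leading term $\sqrt{r/m}$. Among its hypotheses is that $Z^\star$ has spectral norm $O(\sqrt n)$. Under that hypothesis the constant matrix $g^\star(0)$ already has mean squared error (MSE) $O(r/m)$. The guarantee is therefore silent about matrices whose entries vary on a constant scale. We ask how far it can be extended by iterating, by allowing more rank, or by changing the algorithm.

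A small example shows the difficulty. Let $v$ be a balanced sign vector, let $Z^\star=vv^\top/4$, and let $g^\star(z)=z+1/2$. Rank-one truncation of $g^\star(Z^\star)$ returns the constant $1/2$, which no transfer function can improve. A gradient step of size less than two adds a component that is truncated away again. The error stays at $1/16$ forever, although every entry is known exactly. One extra unit of rank repairs this example. We shall see that in general much more is needed.

### 1.1 Model and contributions

Let $\mathcal G$ be the set of nondecreasing $1$-Lipschitz functions from $\mathbb R$ to $[-1,1]$. Functions act on matrices entrywise. The target $M^\star$ belongs to
$$
\mathcal M_r=\{g(Z):\ g\in\mathcal G,\ Z\in[-1,1]^{n\times m},\ \operatorname{rank}Z\le r\}.
$$
Let $X=M^\star+N$, where $N$ has independent mean-zero entries and $|X_{ij}|\le1$. We observe $X$ on a set $\Omega$ that contains each index with probability $p$, independently of everything else. This is the sampling scheme of the experiments in [1]. We speak of *exact data* when $p=1$ and $N=0$.

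All norms are normalized. We write $\langle A,B\rangle=\frac1{nm}\sum A_{ij}B_{ij}$ and $\|A\|^2=\langle A,A\rangle$, so that $\mathrm{MSE}(\hat M)=\|\hat M-M^\star\|^2$. The estimators we study have the form $\hat g(\hat Z)$ with $\operatorname{rank}\hat Z\le k$. We prove the following.

1. Every bounded continuous rule for choosing $\hat Z$, and every permutation-equivariant rule, has worst-case MSE $\Omega(r/k)$ on exact data. Both bounds are attained (Theorem 4). Neither restricts running time.
2. MMC-c has an error floor of order $\sqrt{r/k}$ (Theorem 2). The bounds match up to constants when $k$ is polynomial in $r$. The upper bound allows noise, missing entries and sample reuse, and needs no spectral or incoherence assumption.
3. A one-line change to MMC-c attains the floor $r/k$ (Theorem 3).
4. The floor of MMC-1 decays only polylogarithmically in $k$, and we find its exact order (Theorem 1).

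## 2 Related work

MMC-c descends from the Isotron [2] and its Lipschitz version [3]. Our descent argument rests on the optimality property of the isotonic fit in [3, Lemma 1]. Lee and Wang [4] and Lee et al. [5] improved the statistical rates of [1] by analyzing global minimizers of rank-constrained classification losses. Their results do not describe the iteration of [1], and such minimizers need not depend continuously on the data.

For a fixed convex loss, the extra rank needed by iterative thresholding has been studied in [6, 7, 8]. Liu and Barber [7] identified the factor $\sqrt{r/k}$ for hard thresholding, and Lemma 3(a) is a version of their inequality. They also gave operators that improve the factor to $r/k$, and showed that continuous thresholding operators cannot guarantee exact restricted optimality. Their counterexamples choose the objective and the starting point freely. Ours must arise from a monotone transfer function, be reached from the prescribed initialization, and survive refitting of that function. Theorem 4 is moreover not confined to thresholding schemes. Greedy methods attain error $O(r/k)$ for a known smooth convex loss [9], and the shrinkage step we use is close to that of Frequent Directions [10].

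Polynomial approximation is a standard route to low-rank approximation [11, 12]. Sinusoidal ridge functions are a standard source of lower bounds for linear approximation [13]. That rectifying a low-rank matrix can produce a large diagonal pattern is familiar from work of Saul [14].

DeVore, Howard and Micchelli [15] used the Borsuk–Ulam theorem to bound the number of parameters in continuous approximation schemes. Counting parameters does not suffice here, since every latent matrix in the model already has rank $r$. To our knowledge, no earlier result shows that continuity forces the latent rank to grow in this model.

## 3 Algorithms for matrix completion

Let $\mathcal P_\Omega A$ equal $A_{ij}/p$ on $\Omega$ and zero elsewhere. For a matrix with singular value decomposition $Y=\sum_j\sigma_ju_jv_j^\top$, define truncation and shrinkage by
$$
P_k(Y)=\sum_{j\le k}\sigma_ju_jv_j^\top,\qquad S_k(Y)=\sum_{j\le k}(\sigma_j-\sigma_{k+1})u_jv_j^\top .
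$$
The map $S_k$ is continuous and does not depend on the choice of decomposition.

**Algorithm 1.** The parameters are $\Psi\in\{P_k,S_k\}$, a step size $\eta$, and a number of rounds $T$.

1. Set $Z^1=\Psi(\mathcal P_\Omega X)$.
2. For $t=1,\dots,T$:
   - choose $g^t\in\mathcal G$ minimizing the training loss $\sum_\Omega(g(Z^t_{ij})-X_{ij})^2$, and put $M^t=g^t(Z^t)$;
   - set $Z^{t+1}=\Psi\big(Z^t+\eta\,\mathcal P_\Omega(X-M^t)\big)$.
3. Output as $\hat M$ the earliest $M^t$ of least training loss.

The fit in step 2 is the LPAV problem of [3]. With $\Psi=P_k$ the iterates are those of MMC-c, with the step size written as $\eta/p$. The case $T=1$ is MMC-1. We call the version with $\Psi=S_k$ MMC-s.

## 4 MSE analysis

Throughout, $c$ and $C$ are positive universal constants, logarithms are to base two, $k<m\le n$, and
$$
64\le r\le k\le 2^r .
$$
Define
$$
D=\frac{\log k}{\log(2r/\log k)},\qquad \xi=\frac{k^2\log^2n}{pm}.
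$$
We have $1\le D\le\log k$, and $D=O(1)$ when $k\le r^{O(1)}$. The term $\xi$ accounts for noise and sampling. With exact data it may be replaced by zero in every statement.

A *blow-up* of a matrix repeats all its rows equally often and all its columns equally often. This preserves $\mathcal M_r$ and all normalized norms.

**Theorem 1 (one step).**

(a) *For every $M^\star\in\mathcal M_r$, with probability at least $1-1/n$, MMC-1 satisfies $\mathrm{MSE}(\hat M)\le C(D^{-2}+\xi)$.*

(b) *There is a matrix in $\mathcal M_r$ such that on every blow-up with $\xi\le cD^{-2}$, with probability at least $1-1/n$, MMC-1 satisfies $\mathrm{MSE}(\hat M)\ge cD^{-2}$.*

**Theorem 2 (truncation).**

(a) *For every $M^\star\in\mathcal M_r$, with probability at least $1-1/n$, MMC-c with $\eta=1$ satisfies*
$$
\mathrm{MSE}(\hat M)\le C\Big(\sqrt{\frac rk}+\frac1T+\xi\Big).
$$

(b) *There is a matrix in $\mathcal M_r$ such that, with exact data and any $\eta\in(0,2]$, the iterates of MMC-c satisfy*
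$$
\mathrm{MSE}(M^t)\ge \frac c{D^2}\sqrt{\frac rk}\qquad\text{for all }t .
$$
*On its blow-ups, with noise and sampling, the same bound holds for all $t\le T$ with probability at least $1-1/n$, provided $\xi$ is small enough in terms of $r,k,T$.*

**Theorem 3 (shrinkage).** *For every $M^\star\in\mathcal M_r$, with probability at least $1-1/n$, MMC-s with $\eta=1$ satisfies*
$$
\mathrm{MSE}(\hat M)\le C\Big(\frac rk+\frac1T+\xi\Big).
$$

For the main result we give the estimator exact data and the best transfer function in hindsight. A *rank-$k$ rule* is a map $\hat Z$ from $\mathcal M_r$ to the $n\times m$ matrices of rank at most $k$. Its error is
$$
\operatorname{err}(\hat Z)=\sup_{M\in\mathcal M_r}\ \inf_{g\in\mathcal G}\ \|g(\hat Z(M))-M\|^2 .
$$
The rule is *$B$-bounded* if $\|\hat Z(M)\|\le B$ for all $M$. The true latent matrices satisfy this with $B=1$. The rule is *equivariant* if permuting the rows and columns of $M$ permutes those of $\hat Z(M)$ in the same way.

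**Theorem 4 (continuous and equivariant rules).**

(a) *For every $B\ge1$ there are infinitely many sizes $n=m$ at which every continuous $B$-bounded rank-$k$ rule has $\operatorname{err}(\hat Z)\ge c\,r/k$. The constant $c$ does not depend on $B$.*

(b) *For infinitely many sizes $n=m$, every equivariant rank-$k$ rule has $\operatorname{err}(\hat Z)\ge c\,r/k$.*

(c) *At every size, error at most $Cr/k$ is attained by a continuous $1$-bounded rule, and also by an equivariant rule.*

*The lower bounds use only targets whose transfer function is $\max(z,0)$ on $[-1,1]$.*

The proofs are in the appendix.

**Interpretation of the results.** For a small fixed $\epsilon$ and large $r$, the theorems give the following picture.

| Method | Worst-case floor | Rank needed for MSE $\epsilon$ |
|---|---|---|
| MMC-1 | $D^{-2}$ | $r^{\Theta(1/\sqrt\epsilon)}$ |
| MMC-c | $\sqrt{r/k}$ | $\Theta(r/\epsilon^2)$ |
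| MMC-s | $r/k$ | $\Theta(r/\epsilon)$ |
| Best bounded continuous rule, or best equivariant rule | $r/k$ | $\Theta(r/\epsilon)$ |

Once the spectral hypotheses of [1] are removed, the dimension $m$ in the term $\sqrt{r/m}$ must be replaced by the working rank $k$, and even this requires iterating. At $k=O(r)$ none of these methods is consistent over the whole model.

The obstruction in Theorem 4 is caused by the nonlinearity. If the transfer function is known to be the identity, then $\hat Z(M)=M$ is continuous, equivariant and exact at $k=r$. Some restriction on the rule is also necessary, since an arbitrary choice of exact representation has error zero.

## 5 Hard instances

The lower bounds are assembled from two kinds of blocks. Put $s=\lfloor r/4\rfloor\ge r/5$, and let $h\ge16$ be the power of two in $(r/8,r/4]$.

### 5.1 Gated blocks

By comparing volumes, a maximal $2^{-5}$-separated subset of the unit ball of $\mathbb R^s$ has at least $2^{5s}\ge k$ points. Fix $k$ of them, $w_1,\dots,w_k$.

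Give each row a label $a\in[k]$ and each column a label $b\in[k]$. Let $U$ have rank at most $h$ and entries in $[-1,1]$, and let $0<\delta\le\delta_0:=2^{-14}$. The matrix
$$
Z=\delta(1+U)-|w_a-w_b|^2/8
$$
has rank at most $s+h+2$ and entries in $[-1/2,2\delta]$. It is nonpositive wherever $a\ne b$, so
$$
\max(Z,0)=\delta\,\mathbf 1\{a=b\}\,(1+U).\tag{1}
$$
All the diagonal blocks of (1) share the same $h$ latent dimensions. The entries that would show how the blocks are aligned have been erased.

### 5.2 Oscillating blocks

Let $q$ be the least integer with $\binom{s+q}{q}>200k$, and put $\beta=1/(8\pi q)$. Lemma 1 gives $\beta\ge c/D$. Define $g_q\in\mathcal G$ by $g_q(0)=0$ and
$$
g_q'(z)=\begin{cases}1,& z\in(0,\tfrac14)\cup(\tfrac34,1),\\[2pt] \tfrac12-\tfrac12\sin\big(4\pi q(z-\tfrac12)\big),& z\in(\tfrac14,\tfrac34),\\[2pt] 0,&z\notin[0,1].\end{cases}
$$
This function equals $\max(z,0)$ for $z\le1/4$, so it also produces gated blocks. Index rows and columns by
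$$
\mathcal X=\{x\in\mathbb Z_{\ge0}^s:\ 1\le|x|_1\le q\},\qquad \mathcal Y=\tfrac1{2q+1}\{-q,\dots,q\}^s .
$$
Then $|\mathcal X|\ge200k$. The matrix $Z_{xy}=\frac12+\frac{x\cdot y}{2q}$ has rank at most $s+1$ and entries in $[1/4,3/4]$, and
$$
g_q(Z)=A^0+\beta H,\qquad A^0_{xy}=\text{const}+\frac{x\cdot y}{4q},\qquad H_{xy}=\cos(2\pi\, x\cdot y).\tag{2}
$$
For $x,x'\in\mathcal X$, neither $x$ nor $x+x'$ vanishes modulo $2q+1$. Hence the rows of $H$ are orthogonal, with mean zero and mean square $1/2$. Being even in $y$, they are orthogonal to all affine functions of $y$.

## 6 Conclusions and future work

A monotone transfer function costs continuous and equivariant estimators a factor $1/\epsilon$ in rank. The iteration of [1] pays the square of this factor, and its first step pays far more.

Several questions remain. Theorem 2 leaves a factor $D^2\le\log^2k$ when $k$ is superpolynomial in $r$, and its noisy version covers only a fixed number of rounds. We have not optimized the term $\xi$. Theorem 4(a) gives no explicit bound on the matrix size, and we do not know whether its boundedness hypothesis is needed. Finally, Theorem 4 concerns deterministic rules. It is not a computational hardness result.

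## Appendix A. Error analysis of the algorithms

### A.1 Notation

From here on, $\sigma_j(A)$ denotes the singular values of $A/\sqrt{nm}$, with largest value $\|A\|_{\rm op}$ and sum $\|A\|_*$. In particular $\|Z^\star\|_*\le\sqrt r$. The function $\operatorname{clip}\in\mathcal G$ is the projection onto $[-1,1]$, and $\mathbf 1$ is the all-ones matrix. Put
$$
\mathcal F=\{u(Z):\ \operatorname{rank}Z\le k,\ u:\mathbb R\to[-1,1]\text{ nondecreasing}\},\qquad
\Delta_F=\mathcal P_\Omega(X-F)-(M^\star-F).
$$
The class $\mathcal F$ contains $0$, $Z^\star$ and every $M^t$. It places no bound on the entries of $Z$, which is why no incoherence condition will be needed.

### A.2 Towards the upper bounds

**Lemma 1.** *If $j=\lfloor D/8\rfloor$, then $\binom{r+j}{j}\le k$. The integer $q$ of Section 5.2 is at most $CD$.*

*Proof.* Write $\ell=\log k$ and $u=r/\ell\ge1$, so that $D=\ell/\log(2u)$. For $j\ge1$,
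$$
\log\tbinom{r+j}{j}\le j\log\frac{2er}{j}\le\frac D8\log\big(8e(2u)^2\big)\le\ell .
$$
For the second claim, since $k^3>200k$, it suffices to find $j\le CD$ with $\log\binom{s+j}{j}\ge3\ell$. If $u\ge2450$, take $j=\lceil6D\rceil\le7\ell$. Then $s/j\ge u/35\ge\sqrt{2u}$, and $\binom{s+j}{j}\ge(s/j)^j\ge2^{3\ell}$. If $u<2450$, then $D\ge cr$. Take $j=2^{15}s$, so that $\binom{s+j}{j}\ge(j/s)^s\ge2^{3r}$. ∎

**Lemma 2.** *Suppose $pm\ge k\log^2n$, and let $\zeta=C\sqrt{k/(pm)}\,\log n$. With probability at least $1-1/n$, for all $F,F'\in\mathcal F$,*
$$
|\langle\Delta_F,F'\rangle|\le\zeta,\qquad\|\Delta_F\|_{\rm op}\le\zeta .
$$
*With exact data these inequalities hold with $\zeta=0$.*

*Proof.* Put $d=pm$ and $\tau=\sqrt{d/(k\log n)}\ge1$. By the matrix Bernstein inequality, $E=\mathcal P_\Omega\mathbf 1-\mathbf 1$ satisfies $\|E\|_{\rm op}\le C\sqrt{(\log n)/d}$ with probability at least $1-1/(2n)$.

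**Covering $\mathcal F$.** We count sign patterns as in [16]. Each $u(Z)\in\mathcal F$ is entrywise within $2/n$ of a matrix $-1+\frac2n\sum_{l\le n}\mathbf 1\{Z>t_l\}$, where no $t_l$ is an entry of $Z$. After factoring $Z$, such a matrix is determined by the signs of $P=n^2m$ quadratic polynomials in $Q=k(n+m)+n$ variables. Warren's theorem [17] bounds the number of these patterns by $(8eP/Q)^Q$. So $\mathcal F$ has an entrywise $(2/n)$-net of size $\exp(Ckn\log n)$.

**Bounded test matrices.** Fix $F$ in the net, and fix $W$ with $\|W\|\le1$ and $|W_{ij}|\le\tau$. Then $\langle\Delta_F,W\rangle$ is a sum of independent centered terms bounded by $4\tau/(nd)$, with total variance at most $4/(nd)$. By Bernstein's inequality and a union bound,
$$
|\langle\Delta_F,W\rangle|\le C/\tau
$$
holds for any $\exp(O(kn\log n))$ prescribed pairs $(F,W)$, with probability at least $1-1/(2n)$.

We apply this with $W$ in the net. We also apply it with $W_{ij}=a_ib_j\mathbf 1\{|a_ib_j|\le\tau\}$, where $a$ and $b$ range over $\frac14$-nets of the vectors of mean square one.

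**Large entries.** The rest of $ab^\top$ is handled deterministically, in the spirit of [18]. If $|a_ib_j|>\tau$, then $m^{-1/2}<|a_i|\le\sqrt n$, a range that meets $O(\log n)$ dyadic intervals. For each of them let
$$
a^{(l)}_i=|a_i|\,\mathbf 1\{2^{l-1}<|a_i|\le2^l\},\qquad b^{(l)}_j=|b_j|\,\mathbf 1\{|b_j|>\tau2^{-l}\}.
$$
The matrix $W'=\sum_la^{(l)}b^{(l)\top}$ dominates the absolute values of the entries of $ab^\top$ that exceed $\tau$. It is supported where $|a_ib_j|>\tau/2$, so $\langle\mathbf 1,W'\rangle\le2/\tau$. The $a^{(l)}$ have disjoint supports, so Cauchy–Schwarz gives $\langle E,W'\rangle\le C\sqrt{\log n}\,\|E\|_{\rm op}$. Since $|\Delta_F|\le4\cdot\mathbf 1+2E$ entrywise, the large entries contribute at most $C/\tau+C(\log n)/\sqrt d$.

This proves both bounds on the net. Passing to $\mathcal F$ costs at most $(C/n)\|\mathcal P_\Omega\mathbf 1+\mathbf 1\|_{\rm op}\le C/n$, which is absorbed in $\zeta$. ∎

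We work on the event of Lemma 2 in the rest of Appendices A and B. Note that $k\zeta^2=C\xi$ and $2\zeta\le1/k+k\zeta^2$.

The identity $(X-F)^2-(X-F')^2=(F'-F)\big((X-F)+(X-F')\big)$ has the following consequence. If $F\in\mathcal F$ has training loss at most that of $F'\in\mathcal F$, then
$$
\mathrm{MSE}(F)\le\mathrm{MSE}(F')+4\zeta.\tag{3}
$$

**Lemma 3.** *The following hold for all matrices $Y,E_1,E_2$.*

(a) *If $k\ge36r$, then $\|P_k(Y)-Z^\star\|^2\le(1+6\sqrt{r/k})\,\|Y-Z^\star\|^2$.*

(b) $\|S_k(Y)-Z^\star\|^2\le\|Y-Z^\star\|^2+r/k$.

(c) *If $\operatorname{rank}A\le k$, then $\|P_k(A+E_1+E_2)-A\|\le2\|E_1\|+3\sqrt k\,\|E_2\|_{\rm op}$.*

*Proof.* Let $Z=\Psi(Y)$, $W=Y-Z$ and $\lambda=\sigma_{k+1}(Y)=\|W\|_{\rm op}$. Then
$$
\|Z-Z^\star\|^2=\|Y-Z^\star\|^2-\|W\|^2+2\langle W,Z^\star-Z\rangle .
$$

(a) Project $Z^\star-Z$ away from the row and column spaces of $Z$. This preserves its inner product with $W$ and leaves a matrix of rank at most $r$. Hence $\langle W,Z^\star-Z\rangle\le\lambda\sqrt r\,\|Z-Z^\star\|$. The Eckart–Young theorem gives $\|Z-Z^\star\|^2\ge(k-r)\lambda^2$. Therefore $(1-3\sqrt{r/k})\|Z-Z^\star\|^2\le\|Y-Z^\star\|^2$, and the claim follows because $3\sqrt{r/k}\le1/2$.

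(b) Here $\|W\|^2\ge k\lambda^2$, $\langle W,Z\rangle\ge0$ and $\langle W,Z^\star\rangle\le\lambda\sqrt r$. It remains to note that $2\lambda\sqrt r-k\lambda^2\le r/k$.

(c) Let $Y=A+E_1+E_2$, and let $\Pi$ project onto the sum of the column spaces of $A$ and $P_k(Y)$. Optimality of $P_k(Y)$ and Pythagoras give $\|P_k(Y)-\Pi Y\|\le\|A-\Pi Y\|$. So $\|P_k(Y)-A\|\le2\|\Pi(E_1+E_2)\|$, and $\Pi$ has rank at most $2k$. ∎

**Lemma 4.** *Let $G^t=\mathcal P_\Omega(X-M^t)$ and $\epsilon_t=\mathrm{MSE}(M^t)$. Then $\langle G^t,Z^\star-Z^t\rangle\ge\epsilon_t-4\zeta$.*

*Proof.* Let $\tilde g$ agree with $g^\star$ on $[-1,1]$ and continue with slope one outside. For $|y|\le1$ put $v(y)=\min\{z:\tilde g(z)=y\}$. Then $|v|\le3$, and $v(y')-v(y)\ge y'-y$ whenever $y'\ge y$.

Sort the observed entries of $Z^t$. The fitted values minimize the training loss subject to each increment lying between zero and the corresponding increment of $Z^t$. The range constraint is inactive because $|X_{ij}|\le1$. Adding a small positive multiple of $Z^t-v(M^t)$ keeps every increment feasible: it does not lower a zero increment and does not raise a maximal one. First-order optimality gives
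$$
\langle G^t,v(M^t)-Z^t\rangle\ge0 .
$$
Since $Z^\star$ and $v(M^t)/3$ belong to $\mathcal F$, Lemma 2 yields
$$
\langle G^t,Z^\star-Z^t\rangle\ge\langle G^t,Z^\star-v(M^t)\rangle\ge\langle M^\star-M^t,Z^\star-v(M^t)\rangle-4\zeta .
$$
Now apply $(\tilde g(a)-\tilde g(b))(a-b)\ge(\tilde g(a)-\tilde g(b))^2$ entrywise. ∎

### A.3 Proof of Theorems 1(a), 2(a) and 3

The MSE never exceeds $4$. We may therefore assume that $k\zeta^2\le1$, and in Theorem 2(a) that $k\ge36r$.

**One step.** By Jackson's theorem, a polynomial of degree $j=\lfloor D/8\rfloor$ approximates $g^\star$ on $[-1,1]$ within $C/(j+1)\le C/D$. Applied to $Z^\star$, it gives a matrix $A$ of rank at most $\binom{r+j}{j}\le k$. Since $\mathcal P_\Omega X=A+(M^\star-A)+\Delta_0$, Lemma 3(c) gives
$$
\|Z^1-M^\star\|\le C/D+3\sqrt k\,\zeta .
$$
Applying (3) with $F=M^1$ and $F'=\operatorname{clip}(Z^1)$ proves Theorem 1(a).

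**Several steps.** Put $e_t=\|Z^t-Z^\star\|$. We have $\|Z^1\|\le1+\sqrt k\,\zeta\le2$, so $e_1^2\le9$.

Let $Y=Z^t+G^t$. Let $\Pi$ project onto the span of the columns of $Z^t$, the columns of $Z^\star$, and the top $k+1$ left singular vectors of $Y$. Its rank is at most $4k$. The top $k+1$ singular triples of $Y$ are also top triples of $\Pi Y$, so $Z^{t+1}=\Psi(\Pi Y)$. Moreover $\|\Pi G^t\|\le\sqrt{\epsilon_t}+2\sqrt k\,\zeta$. By Lemma 4,
$$
\|\Pi Y-Z^\star\|^2\le e_t^2-2\epsilon_t+8\zeta+\big(\sqrt{\epsilon_t}+2\sqrt k\,\zeta\big)^2\le e_t^2-\frac{\epsilon_t}2+\omega,
$$
where $\omega=4/k+16k\zeta^2$.

Set $\mu=54\sqrt{r/k}$ for truncation and $\mu=r/k$ for shrinkage. By Lemma 3, applying $\Psi$ increases the squared distance to $Z^\star$ by at most $\mu$, as long as that squared distance is at most $9$.

Suppose $\epsilon_t>2(9/T+\mu+\omega)$ for every $t\le T$. Induction gives $e_{t+1}^2<e_t^2-9/T$ for each such $t$, so $e_{T+1}^2<0$, which is impossible. Hence some iterate has $\epsilon_t\le2(9/T+\mu+\omega)$. By (3), the selected iterate is worse by at most $4\zeta\le\omega$. This proves Theorems 2(a) and 3. ∎

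## Appendix B. Proof of Theorems 1(b) and 2(b)

### B.1 One step

Build $M^\star$ from two halves, repeating rows so that the halves have equal size. The top half is the oscillating block (2). The bottom half has a row for each pair $(x,y)$, constantly equal to $A^0_{xy}$.

These values lie in $g_q([0,1])$ because $\beta<1/4$. So the bottom half is $g_q$ of a matrix with constant rows, and $M^\star\in\mathcal M_r$.

Write $M^\star=A+R$, where $R$ is $\beta H$ on the top half and zero below. Then $\operatorname{rank}A\le s+2\le k$ and $\|R\|_{\rm op}^2=\beta^2/(4|\mathcal X|)\le\beta^2/(800k)$. For any function $g$, averaging over $(x,y)$ gives
$$
\|g(A)-M^\star\|^2=\tfrac12\,\mathbb E\Big[(g(A^0)-A^0-\beta H)^2+(g(A^0)-A^0)^2\Big]\ge\tfrac14\beta^2\,\mathbb EH^2=\frac{\beta^2}8 .
$$
By Lemma 3(c), $\|Z^1-A\|\le3\sqrt k\,(\|R\|_{\rm op}+\zeta)\le0.11\beta+3\sqrt k\,\zeta$. Since $g^1$ is $1$-Lipschitz,
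$$
\|M^1-M^\star\|\ge0.24\beta-3\sqrt k\,\zeta .
$$
This is at least $\beta/8\ge c/D$ when $\xi\le cD^{-2}$. ∎

### B.2 Several steps

We fill the working rank with a component that is fitted perfectly, and place a gated component just below the truncation level.

**The instance.** Let $K=\lceil\sqrt{k/h}\,\rceil$ and $\delta=\delta_0\beta$. Let $U$ be the Kronecker product of an $h\times h$ Hadamard matrix with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It is a sign matrix of rank $h$ with zero row and column sums, and $\|U\|_{\rm op}=h^{-1/2}$.

Columns are indexed by $(y,b,j)\in\mathcal Y\times[2K]\times[2h]$. After repetition, the rows form two halves of equal size:

- The top half consists of $k-K$ distinct rows of the oscillating block (2). They depend only on $y$.
- The bottom half has rows $(a,i)\in[K]\times[2h]$, with entries $\delta\mathbf 1\{a=b\}(1+U_{ij})$.

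By (1) and (2), this matrix $M^\star$ is $g_q$ of a matrix of rank at most $2s+h+3\le r$ with entries in $[-1,1]$.

Write $M^\star=A+R$, where $R$ is $\delta\mathbf 1\{a=b\}U_{ij}$ on the bottom half and zero above. The matrix $A$ has $k$ distinct rows and does not depend on $i$ or $j$. Hence $A^\top R=0$, $AR^\top=0$, and for every function $g$,
$$
\|g(A)-M^\star\|^2=\|g(A)-A\|^2+\|R\|^2.\tag{4}
$$
Also,
$$
\|R\|^2=\frac{\delta^2}{4K}\ge\frac c{D^2}\sqrt{\frac rk},\qquad\|R\|_{\rm op}=\frac{\delta}{2K\sqrt h}.
$$

**Bounding $\sigma_k(A)$.** Project the rows of $A$ away from the affine functions of $y$. This cannot increase any singular value. The top rows become rows of $\beta H$. The bottom rows become $\delta(\mathbf 1\{b=a\}-\frac1{2K})$, and their Gram matrix is at least $\frac{\delta^2}{4K}I$. The two families are orthogonal to each other. Each distinct top row occupies at least a fraction $1/(2k)$ of the rows, and each distinct bottom row a fraction $1/(2K)$. Therefore
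$$
\sigma_k(A)\ge\min\Big\{\frac\beta{2\sqrt k},\ \frac\delta{\sqrt8\,K}\Big\}>2\|R\|_{\rm op},\tag{5}
$$
where the last step uses $K\sqrt h\ge\sqrt k$, $\delta<\beta/2$ and $h\ge16$. It follows that $P_k(A+\eta R)=A$ for all $\eta\in[0,2]$.

**Exact data.** We have $Z^1=A$. If $Z^t=A$, then (4) and $\operatorname{clip}(A)=A$ force $M^t=A$. Thus $Z^{t+1}=P_k(A+\eta R)=A$, and every iterate has MSE $\|R\|^2$.

**Noise and sampling.** Fix $r,k,T$, and let $o(1)$ denote quantities that tend to zero with $\zeta$, uniformly in the blow-up and in $\eta$. The gap in (5) does not depend on the blow-up. By Wedin's perturbation bound for singular subspaces, a perturbation of $A+\eta R$ of operator norm $o(1)$ changes its rank-$k$ truncation by $o(1)$ in operator norm. The change has rank at most $2k$, so it is also $o(1)$ in $\|\cdot\|$. In particular $\|Z^1-A\|=o(1)$.

Suppose $\|Z^t-A\|=o(1)$. Comparing $M^t$ with $\operatorname{clip}(Z^t)$ in (3) gives $\mathrm{MSE}(M^t)\le\|R\|^2+o(1)$. Since $\|M^t-g^t(A)\|=o(1)$, identity (4) gives $\|M^t-A\|=o(1)$. Hence
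$$
Z^t+\eta\big(M^\star-M^t+\Delta_{M^t}\big)
$$
is within $o(1)$ of $A+\eta R$ in operator norm, and $\|Z^{t+1}-A\|=o(1)$. By induction, $\mathrm{MSE}(M^t)=\|R\|^2+o(1)$ for all $t\le T$. ∎

## Appendix C. Continuous and equivariant rules

### C.1 Towards the proof of Theorem 4

We use three classical facts.

- **F1.** For a finite-dimensional real representation of a compact group, the algebra of invariant polynomials is finitely generated and separates orbits.
- **F2** ([19]). Let $\{\pm1\}^J$ act on $(S^\nu)^J$ by changing the signs of the factors. Any $\nu$ or fewer continuous real functions, each transforming by a nontrivial character of this group, have a common zero. Indeed, they form a section of a sum of line bundles over $(\mathbb{RP}^\nu)^J$. Its top Stiefel–Whitney class is a product of at most $\nu$ nonzero linear forms, which is nonzero in $\mathbb F_2[x_1,\dots,x_J]/(x_1^{\nu+1},\dots,x_J^{\nu+1})$.
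- **F3.** A closed subgroup of $O(k)$ has a finite subgroup meeting all of its connected components [20, Lemme 5.11]. A finite subgroup of $GL_k(\mathbb C)$ can be generated by at most $3k/2$ elements [21].

**Lemma 5.** *Let $V$ be a finite-dimensional real representation of $O(k)$, and let $J\ge1$. There is $\nu=\nu(V,J)$ with the following property. Suppose*
$$
\theta=(\theta_1,\dots,\theta_J)\longmapsto[\pi_1,\dots,\pi_J]
$$
*is a continuous map from $(S^\nu)^J$ to the orbit space $V^J/O(k)$. Suppose also that negating any $\theta_\alpha$ negates $\pi_\alpha$ and leaves the other components unchanged. Then at some $\theta$, at most $3k/2$ of the components $\pi_\alpha$ are nonzero.*

*Proof.* By F1, choose generators $I_1,\dots,I_\nu$ of the invariant polynomials on $V^J$. We may take each to be homogeneous in each of the $J$ arguments, since the homogeneous parts of an invariant are invariant. As a function of $\theta$, each $I_t$ then transforms by a character of $\{\pm1\}^J$.

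By F2 there is a $\theta$ at which all generators with nontrivial character vanish. Let $\pi$ represent the orbit at this $\theta$. Every generator takes the same value at $\pi$ and at $(\sigma_1\pi_1,\dots,\sigma_J\pi_J)$, for every sign vector $\sigma$. By F1 these points all lie in one orbit.

Put $\Lambda=\{\alpha:\pi_\alpha\ne0\}$ and
$$
\Gamma=\{\gamma\in O(k):\ \gamma\pi_\alpha=\pm\pi_\alpha\text{ for all }\alpha\}.
$$
Recording the signs defines a continuous homomorphism $\Gamma\to\{\pm1\}^\Lambda$, which we have just shown to be onto. It is constant on connected components, so by F3 its image is generated by at most $3k/2$ elements. Hence $|\Lambda|\le3k/2$. ∎

### C.2 Proof of Theorem 4

Put $\delta=\delta_0$, $K=\lceil6k/h\rceil\le k$ and $J=Kh\ge6k$. Note that $\delta^2/K\ge c\,r/k$.

In both lower bounds, the rows fall into $J$ equal groups $\alpha=(a,l)\in[K]\times[h]$ and the columns fall into $K$ equal groups $b$. *Block $\alpha$* is the intersection of row group $(a,l)$ with column group $a$. It contains a fraction $1/(JK)$ of the entries.

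**Part (a).** We shall apply Lemma 5 to signed moments of the rows of $\hat Z$.

**Choosing the parameters.** Let $\rho^2=128B^2/\delta$. Fix a continuous radial function $\chi:\mathbb R^k\to[0,1]$ that equals one for $|x|\le\rho$ and zero for $|x|\ge2\rho$.

By the Arzelà–Ascoli and Weierstrass theorems, there is a degree $\kappa$ such that every $\sqrt K$-Lipschitz function $\mathbb R^k\to[-1,1]$ is within $\delta/32$ of a polynomial of degree at most $\kappa$ on the ball $|x|\le2\rho$. Let $V$ be the space of polynomials of degree at most $\kappa$ on $\mathbb R^k$, and take $\nu=\nu(V,J)$ from Lemma 5. These choices depend only on $r$, $k$ and $B$.

**The family of targets.** Take $e_1,\dots,e_{2\nu}\in\mathbb R^{\nu+1}$ such that any $\nu+1$ of them are linearly independent. By compactness there is $\tau>0$ such that every $\vartheta\in S^\nu$ has $|\vartheta\cdot e_i|\ge\tau$ for at least $\nu$ indices $i$. The functions $f_i(\vartheta)=\operatorname{clip}(\vartheta\cdot e_i/\tau)$ are continuous and odd. They satisfy $\mathbb E_if_i^2\ge1/2$, where $\mathbb E$ denotes a uniform average.

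For $\theta\in(S^\nu)^J$, define a matrix with rows $(a,l,i)$ and columns $(b,j)$, where $i,j\in[2\nu]$, by
$$
M(\theta)_{(a,l,i),(b,j)}=\delta\,\mathbf 1\{a=b\}\big(1+f_i(\theta_{a,l})f_j(\theta_{a,l})\big).
$$
This is (1) with $U_{(a,l,i),(b,j)}=f_i(\theta_{a,l})f_j(\theta_{b,l})$. The rows of $U$ with a given $l$ are proportional, so $\operatorname{rank}U\le h$ and $M(\theta)\in\mathcal M_r$.

The matrix $M(\theta)$ is continuous in $\theta$ and is unchanged when any $\theta_\alpha$ is negated. The argument below uses only averages over $i$ and $j$. It therefore applies equally to all blow-ups of this family, which include infinitely many square sizes.

**Signed moments.** Let $\hat Z$ be a continuous $B$-bounded rank-$k$ rule. View the rows of $\hat Z(M(\theta))$ as vectors under the mean-square inner product, and choose vectors $x_{\alpha,i}\in\mathbb R^k$ with the same Gram matrix. They are unique up to a common element of $O(k)$. Define $\pi_\alpha\in V$ by
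$$
\pi_\alpha(v)=\mathbb E_i\big[f_i(\theta_\alpha)\,\chi(x_{\alpha,i})\,(1+x_{\alpha,i}\cdot v)^\kappa\big].
$$
The orbit of $(\pi_\alpha)_\alpha$ is well defined because $\chi$ is radial. It is also continuous in $\theta$. Indeed, along a convergent sequence of parameters the configurations $(x_{\alpha,i})$ are bounded, and every subsequential limit has the limiting Gram matrix.

Negating $\theta_\alpha$ leaves $\hat Z(M(\theta))$ unchanged and negates only $\pi_\alpha$. By Lemma 5 we may fix $\theta$ so that $\pi_\alpha\ne0$ for at most $3k/2\le J/4$ groups.

The mean of $|x_{\alpha,i}|^2$ is at most $B^2$, so at most a fraction $\delta/128$ of all rows have $|x_{\alpha,i}|>\rho$. Hence at most $J/4$ groups contain more than a fraction $\delta/32$ of such rows. Discarding both kinds of exceptional groups leaves at least $J/2$ groups.

**Bounding the error on a remaining block.** Let $\alpha=(a,l)$ be a remaining group, let $g\in\mathcal G$, and write $f_i=f_i(\theta_\alpha)$. There is a linear contraction $Q$ from $\mathbb R^k$ to the space of rows that sends each $x_{\alpha,i}$ to the corresponding row of $\hat Z$. Define
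$$
\varphi(x)=\mathbb E_j\big[f_j\,g\big((Qx)_{(a,j)}\big)\big].
$$
This function is bounded by one. It is $\sqrt K$-Lipschitz, because column group $a$ holds a fraction $1/K$ of the columns.

The equation $\pi_\alpha=0$ says that $\mathbb E_i[f_i\,\chi(x_{\alpha,i})\,\psi(x_{\alpha,i})]=0$ for every polynomial $\psi$ of degree at most $\kappa$. Replacing $\psi$ by $\varphi$ costs at most $\delta/32$ for a suitable $\psi$, and removing $\chi$ costs at most another $\delta/32$. So on block $\alpha$,
$$
\big|\mathbb E_{i,j}[f_if_j\,g(\hat Z)]\big|=\big|\mathbb E_i[f_i\,\varphi(x_{\alpha,i})]\big|\le\frac\delta{16},
$$
whereas
$$
\mathbb E_{i,j}[f_if_j\,M(\theta)]=\delta\big((\mathbb E_if_i)^2+(\mathbb E_if_i^2)^2\big)\ge\frac\delta4 .
$$
By Cauchy–Schwarz, the mean squared error on this block is at least $(3\delta/16)^2$. Summing over the remaining blocks gives
$$
\|g(\hat Z)-M(\theta)\|^2\ge\frac J2\cdot\frac1{JK}\Big(\frac{3\delta}{16}\Big)^2\ge\frac{\delta^2}{64K}\ge c\,\frac rk .
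$$

**Part (b).** Use rows $(a,l,\pm)$ and columns $(b,y)$ with $y\in\{\pm1\}^h$, and let
$$
M_{(a,l,\pm),(b,y)}=\delta\,\mathbf 1\{a=b\}(1\pm y_l).
$$
This matrix lies in $\mathcal M_r$ by (1). For $\alpha=(a,l)$, swap the two rows of group $\alpha$ and flip $y_l$ in column group $a$. This operation fixes $M$, so it fixes $\hat Z(M)$ for any equivariant rule.

Let $z_\alpha$ be the difference of the two rows of $\hat Z(M)$ in group $\alpha$. The column flip for $\alpha$ negates $z_\alpha$ and fixes every other $z_{\alpha'}$. The vectors $z_\alpha$ are therefore pairwise orthogonal, and at most $k$ of them are nonzero.

If $z_\alpha=0$, the two rows receive the same predictions under any transfer function, while their targets differ by $2\delta$ throughout block $\alpha$. The mean squared error on that block is at least $\delta^2$. The total error is at least $(J-k)\delta^2/(JK)\ge c\,r/k$. An equivariant rule gives equal outputs to copies of a row or column, so the bound passes to all blow-ups.

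**Part (c).** On exact data, MMC-s is equivariant. With $T\ge k/r$ it has error at most $Cr/k$ by Theorem 3.

For a continuous rule, put $\tau=\frac12\sqrt{r/k}$. Cover $\mathcal M_r$ by finitely many entrywise open $\tau$-balls with centers $g_i(Z_i)\in\mathcal M_r$. Take a partition of unity $(\phi_i)$ subordinate to this cover, and define
$$
W=\sum_i\phi_i(M)Z_i,\qquad\hat Z(M)=S_k(W).
$$
This rule is continuous and $1$-bounded. Since $\|W\|_*\le\sqrt r$,
$$
\|W-S_k(W)\|^2\le\sigma_{k+1}(W)\,\|W\|_*\le r/k .
$$

Let $e,e'$ be two entries. If $M_e-M_{e'}>2\tau$, then every $Z_i$ with $\phi_i(M)>0$ satisfies $(Z_i)_e-(Z_i)_{e'}\ge M_e-M_{e'}-2\tau$, because $g_i\in\mathcal G$. Averaging shows that $M_e-M_{e'}\le(W_e-W_{e'})_++2\tau$ for all pairs of entries. Consequently
$$
g(z)=\operatorname{clip}\Big(\max_e\big[M_e-(W_e-z)_+\big]\Big)
$$
belongs to $\mathcal G$ and satisfies $|g(W)-M|\le2\tau$ entrywise. We conclude that
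$$
\|g(\hat Z(M))-M\|^2\le\big(2\tau+\sqrt{r/k}\big)^2=\frac{4r}k .\qquad∎
$$
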